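\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\z}{\mathbf z}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Frequency locking in optimal designs for regression\\ with the triangular covariance kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal designs for the best linear unbiased estimator (BLUE) are studied when the errors have the triangular covariance kernel and the observation interval is longer than the correlation range. The Sacks--Ylvisaker rule is then no longer optimal. For intervals of any length we characterize the sharp asymptotic loss of the best $N$-point design, and we compute it explicitly for a quadratic regression function. For intervals of at most two ranges we describe the optimal design density. Where the continuous BLUE has weights of equal sign at two points one range apart, one of the two sampling rates is an integer multiple of the other. Where the signs are opposite, the ratio of the rates is a devil's staircase with a plateau at every positive rational number. Both effects occur for a cubic regression function.
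\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y(t)=\theta f(t)+\epsilon(t),\qquad t\in[0,L],
\end{equation}
where $\theta\in\R$ is unknown, $f\in C^2[0,L]$ is not affine, and $\epsilon$ is a centered process with the triangular covariance kernel
\begin{equation}\label{kernel}
K(t,s)=\max(1-|t-s|,0).
\end{equation}
This is the covariance of white noise averaged over a moving window. The window length, which is the correlation range, is our unit of time.

Dette, Pepelyshev and Zhigljavsky (2016) characterize the continuous BLUE by a signed measure $\zeta$ that satisfies
\begin{equation}\label{WH}
\int K(t,s)\,\zeta(dt)=f(s),\qquad s\in[0,L],
\end{equation}
and they recommend discrete designs that imitate this measure. The kernel \eqref{kernel} is their leading non-Markovian example, and they solve it for $L\le1$. In that case the theory of Sacks and Ylvisaker (1966) says exactly how $\zeta$ should be imitated. If $z$ is the density of its continuous part, then the design points should have a density proportional to $|z(t)|^{2/3}$. We ask what becomes of this rule when $L>1$. Does the weight of the BLUE at $t$ still determine how densely one should sample near $t$?

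The Sacks--Ylvisaker theory was extended to differentiable processes by Sacks and Ylvisaker (1970), Benhenni and Cambanis (1992) and Ritter (1996); see Ritter (2000) for a survey. These results require the kernel to be smooth off the diagonal, which fails for \eqref{kernel} as soon as $L>1$. Designs for the triangular kernel were considered by N\"ather (1985, Sect.~6.5) and M\"uller and P\'azman (2003), and for least squares estimation of a straight line by Dette, Pepelyshev and Zhigljavsky (2013). Stein (1999, Ch.~3) describes the unusual effect of the kink at lag one on prediction. We know of no earlier result on the sharp asymptotic constant or the optimal design density for $L>1$.

The purpose of this paper is to provide such results. The answer to the question above is negative. The discretization errors near $t$ and $t+1$ interact at leading order, and in an optimal design the two sampling rates lock to each other.

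Related phenomena are known in other subjects. Our local problem is an impulse control problem, similar to the inventory model of Sulem (1986) but with different costs. Integer ratios are a standard device in lot sizing [Roundy (1985)]. Balanced (Sturmian) sequences are optimal in queueing [Hajek (1985)] and in scheduling the measurements of a Kalman filter [Dance and Silander (2019)]. Our proof for weights of opposite sign adapts the non-crossing argument of Aubry and Le Daeron (1983) and the potentials used in ergodic optimization [Bousch (2000)].

The paper is organized as follows. Section~2 gives the limit theorem for arbitrary $L$. Section~3 gives a condition under which periodic designs are optimal and solves the case $f(t)=t^2$. Section~4 treats arbitrary $f$ for $L\le2$. All proofs are in Section~5.

\section{The BLUE and the asymptotic design problem}

\subsection{The continuous BLUE}

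Let $L\ge1$. For $x\in[0,1)$, let $d=d(x)$ be the number of integers $i\ge1$ with $x+i-1<L$. We say that the point $x+i-1$ lies in \emph{layer} $i$. The function $d$ takes at most two values, each on an interval.

Let $Q$ be the $d\times d$ matrix with $2$ on the diagonal, $-1$ next to the diagonal and $0$ elsewhere. Throughout, $\R^d$ carries the inner product $\langle u,v\rangle=u^TQv$, and all norms and angles refer to it. The coordinate vectors are $e_1,\dots,e_d$.

The next lemma uses the standard folding of a difference equation on an interval into a linear system [see Skubachevskii (1997)].

\begin{lemma}\label{lem:blue}
Equation \eqref{WH} has a solution $\zeta$ that consists of atoms in the finite set $\mathcal S=(\Z\cup(L+\Z))\cap[0,L]$ and a density $z$ given by
\[
\z(x):=\big(z(x),\dots,z(x+d-1)\big)^T=-Q^{-1}\big(f''(x),\dots,f''(x+d-1)\big)^T .
\]
\end{lemma}

The continuous BLUE is $C^{-1}\int Y\,d\zeta$ and has variance $C^{-1}$, where $C=\int f\,d\zeta$ [Dette et al.\ (2016), Proposition~2.1]. A \emph{design} is a finite set $\xi\subset[0,L]$. If $\hat\theta_\xi$ is the BLUE based on $\xi$, then the loss of information is
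\begin{equation}\label{loss}
\Delta(\xi)=C-\frac1{\mathrm{Var}(\hat\theta_\xi)}=\min_\nu\|\zeta-\nu\|^2,\qquad \|\mu\|^2=\iint K\,d\mu\,d\mu ,
\end{equation}
where $\nu$ runs through the signed measures on $\xi$. Thus the excess variance is asymptotic to $\Delta(\xi)/C^2$. Let $\Delta_N$ be the infimum of $\Delta$ over all $N$-point designs. A sequence of $N$-point designs $\xi_N$ is \emph{asymptotically optimal} if $\Delta(\xi_N)/\Delta_N\to1$.

\subsection{A local problem}

Fix a unit vector $\z\in\R^d$. A \emph{path} is a step function $u$ from a compact interval to $\R^d$. Let $N_i(u)$ be the number of jumps of its $i$th coordinate, and let $N(u)=\sum_iN_i(u)$. These jumps represent the observations in layer $i$. Define the \emph{gain} $\Gamma(u)$ and two constants by
\begin{equation}\label{alpha}
\Gamma(u)=\int\big(1-|t\z-u(t)|^2\big)\,dt,\qquad
\alpha(\z)=\sup_u\frac{\Gamma(u)}{N(u)+d},\qquad \chi(\z)=\frac4{3\alpha(\z)} .
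\end{equation}
The largest gain of a constant path is $4/3$, so $1\le\chi\le d$.

Translates of a path can be joined at a cost of at most $d$ jumps. Hence $\alpha$ is also the largest limit of $\Gamma/N$ along sequences of paths with $N\to\infty$. A sequence that attains this limit is called \emph{efficient}. We call $\z$ \emph{regular} if there are numbers $\pi_i(\z)$ such that $N_i/N\to\pi_i(\z)$ along every efficient sequence. For a general $\z\ne0$ these notions refer to $\z/|\z|$. Finally, put
\[
H(\z)=\big(\chi(\z)\,|\z|\big)^{2/3},\qquad H(0)=0 .
\]

\subsection{The limit theorem}

\begin{theorem}\label{th:main}
Consider the model \eqref{model} with the kernel \eqref{kernel}.

{\rm(a)} We have
\[
\lim_{N\to\infty}N^2\Delta_N=\frac1{12}\Big(\int_0^1H(\z(x))\,dx\Big)^3 .
\]

{\rm(b)} Suppose that $\z(x)$ is zero or regular for almost all $x$. Then the empirical distributions of every asymptotically optimal sequence of designs converge weakly to the distribution with density
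\[
p(x+i-1)=\frac{\pi_i(\z(x))\,H(\z(x))}{\int_0^1H(\z(s))\,ds},\qquad i=1,\dots,d(x).
\]
\end{theorem}

For $L=1$ we have $d=\chi=1$, and the theorem reduces to the Sacks--Ylvisaker constant $\frac1{24}(\int|f''|^{2/3})^3$ and the density $p\propto|z|^{2/3}$. The next two sections determine $\chi$ and $\pi$ when there are several layers.

\section{Periodic designs}

The simplest way to coordinate the layers is to use the same points in all of them. For $I\subseteq\{1,\dots,d\}$, let $c_I$ be the cosine of the angle between $\z$ and the span of $\{e_i:i\in I\}$. Put $\lambda(c)=c\sqrt{2/(3-c^2)}$.

\begin{theorem}\label{th:per}
If $\lambda(c_I)<|I|/d$ for every nonempty proper subset $I$, then $\chi(\z)=d$, and $\z$ is regular with $\pi_1=\dots=\pi_d=1/d$.
\end{theorem}

The condition defines an open cone. For every $d$, this cone contains the vector $\z$ of a quadratic regression function.

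\begin{corollary}\label{cor:quad}
Let $f(t)=t^2$ and $L=n+r$, where $n\ge1$ is an integer and $0\le r<1$. Then
\[
\lim_{N\to\infty}N^2\Delta_N=\frac{n+2}{36}\Big[(1-r)\,n\,(n+1)^{1/3}+r\,(n+1)(n+3)^{1/3}\Big]^3 .
\]
The optimal density is $1$-periodic and proportional to $[(d+1)(d+2)]^{1/3}$. Asymptotically optimal designs are obtained by taking quantiles of its restriction to $[0,1)$, repeating them in every layer and adding $\mathcal S$.
\end{corollary}

Here $z(x+i-1)=-i(d+1-i)$. Comparing the two densities shows that the rule $p\propto|z|^{2/3}$ is not asymptotically optimal for any $L>1$ other than $L=2$. Even the correct density does not ensure a good design, as the next statement shows.

\begin{proposition}\label{prop:grid}
Let $f(t)=t^2$, let $L\ge2$ be an integer, and let $\xi=(h\Z\cap[0,L])\cup\mathcal S$ have $N$ points. For $h=1/n$ and $n\to\infty$, these designs are asymptotically optimal. For $h=1/(n+\frac12)$ we have, with $z_i=-i(L+1-i)$,
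\[
\liminf_{n\to\infty}\frac{\Delta(\xi)}{\Delta_N}\ \ge\ \frac{9\sum_{i=1}^{L-1}(z_i+z_{i+1})^2}{4L(L+1)(L+2)} .
\]
\end{proposition}

The bound exceeds $35$ for $L=10$ and is asymptotic to $0.3L^2$ for large $L$.

\section{Intervals of at most two ranges}

For $L\le2$, Theorem~\ref{th:main} leaves only the local problem with $d=2$ to be solved. This problem is invariant under $\z\mapsto-\z$ and under the exchange of the coordinates. If $z_2=0$, then $\chi=1$ and $\pi=(1,0)$; see the end of Section~5. Otherwise the answer depends on the sign of $z_1z_2$.

\subsection{Weights of equal sign}

For $k\ge0$ define
\[
\tau_k=\frac12+\frac{\sqrt3}2\,k(k+1)\sqrt{\frac{2k+3}{2k^2+4k+1}} ,
\]
so that $\tau_1\approx1.964$, $\tau_2\approx3.834$ and $\tau_3\approx6.100$.

\begin{theorem}\label{th:same}
Let $d=2$ and $z_1\ge z_2>0$. Then
\[
H(\z)^3=\min_{k=1,2,\dots}\ \frac{(k+1)^2}2\Big[\frac{(2z_1-z_2)^2}{k^2}+3z_2^2\Big].
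\]
If $\tau_{k-1}<z_1/z_2<\tau_k$, then $\z$ is regular and $\pi_1/\pi_2=k$.
\end{theorem}

The optimum is attained by nested equidistant grids, in which every $k$th point of the first layer is repeated in the second.

\subsection{Weights of opposite sign}

For $z_1z_2<0$, define $\varphi\in(0,\pi/3)$ by
\[
\tan\varphi=\frac{\sqrt3\,|z_2|}{2|z_1|+|z_2|} .
\]
Put $\varphi_1=\varphi$, $\varphi_2=\pi/3-\varphi$ and $s_i=\tan\varphi_i$. For $y,y'\in[-1,1]$ let
\begin{equation}\label{G}
G(y,y')=\frac{|y'-y|}s-\frac{(1+s^2)^2}{12s^3}|y'-y|^3-\frac{1-s^2}{3s}|y'^3-y^3| ,
\end{equation}
where $s=s_1$ if $y'\ge y$ and $s=s_2$ otherwise. A sequence of two letters is \emph{balanced} if the numbers of occurrences of a letter in any two segments of equal length differ by at most one.

\begin{theorem}\label{th:opp}
Let $d=2$ and $z_1z_2<0$.

{\rm(a)} The constant $\alpha(\z)$ is the supremum of $n^{-1}\sum_{j=1}^nG(y_{j-1},y_j)$ over all $n\ge1$ and all sequences in $[-1,1]$ with $y_n=y_0$. There is an efficient sequence of paths in which the coordinates never jump together and the order of their jumps is balanced.

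{\rm(b)} The vector $\z$ is regular. The ratio $R(\varphi)=\pi_1/\pi_2$ is a continuous function from $(0,\pi/3)$ onto $(0,\infty)$. It satisfies $R(\pi/3-\varphi)=1/R(\varphi)$ and $R(0+)=\infty$.

{\rm(c)} If a rational number lies strictly between two values of $R$ on an interval, then $R$ equals this number on an open subinterval. In particular, $R$ has a plateau at every positive rational number and is locally constant on a dense open set.
\end{theorem}

By a devil's staircase we mean a continuous nonconstant function with property (c). The proof also shows that near $\varphi=\pi/6$ the layers alternate and $\chi=2(1-2\sin\varphi_1\sin\varphi_2)^{1/2}$. For $z_1=-z_2$, alternation therefore gives half the loss of a periodic design.

\begin{example}
Let $L=2$ and $f(t)=(t-1)^3$. Then $\z(x)=(4-6x,\,2-6x)^T$, which is regular outside a countable set. All asymptotically optimal sequences therefore have the same limiting density $p$. The sum $p(x)+p(x+1)$ is continuous and positive, while the ratio $p(x)/p(x+1)$ behaves as follows.
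\begin{itemize}
\item On $(0,1/3)$ it takes the values $2,3,4,\dots$ in turn. It jumps at the points $(\tau_k-2)/(3\tau_k-3)$, $k\ge2$, which are approximately $0.216,\ 0.268,\ 0.290,\dots$
\item On $(1/3,2/3)$ it passes continuously from $\infty$ to $0$ and has a plateau at every positive rational number.
\item On $(2/3,1)$ it takes the values $\dots,1/4,1/3,1/2$.
\end{itemize}
In contrast, the density $z$ of the BLUE is linear on $(0,1)$ and on $(1,2)$.
\end{example}

\begin{remark}
We do not prove that $R$ is monotone or that its plateaus have full measure. For $d\ge3$ we have not evaluated $\chi$ outside the cone of Theorem~\ref{th:per}.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:blue}}

The value $K(t,s)$ is the length of $[t,t+1)\cap[s,s+1)$. Hence a signed measure $\mu$ with distribution function $M$ satisfies
\begin{equation}\label{fold}
\int K(t,s)\,\mu(dt)=\int_s^{s+1}\big(M(r)-M(r-1)\big)dr,\qquad
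\|\mu\|^2=\int\big(M(r)-M(r-1)\big)^2dr .
\end{equation}
The first expression has derivative $M(s+1)-2M(s)+M(s-1)$ almost everywhere.

Define $M_0$ and $M_1$ on $[0,L)$ by
\[
M_0(x+i-1)=\frac i{d+1},\qquad
\big(M_1(x+i-1)\big)_{i=1}^d=-Q^{-1}\big(f'(x+i-1)\big)_{i=1}^d .
\]
Let both functions vanish on $(-\infty,0)$, and put $M_0=1$, $M_1=0$ on $[L,\infty)$. The corresponding measure $\mu_1$ solves \eqref{WH} up to an additive constant. The measure $\mu_0$ has mass one and is carried by $\mathcal S$. The function $\int K(t,\cdot)\mu_0(dt)$ is constant on $[0,L]$, and so it equals $\|\mu_0\|^2>0$. Adding a suitable multiple of $\mu_0$ to $\mu_1$ gives $\zeta$. \qed

\subsection{Proof of Theorem \ref{th:main}}

{\bf I. Reduction to step functions.}
Let $\mathbf Z(x)=(\zeta([0,x+i-1]))_{i=1}^d$. On each interval where $d$ is constant, $\mathbf Z$ has the uniformly continuous derivative $\z(x)$. If $\zeta-\nu$ has total mass $m$, then \eqref{fold} gives
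\begin{equation}\label{red}
\|\zeta-\nu\|^2=\int_0^1\Big(|\mathbf Z(x)-u(x)|^2+\frac{m^2}{d+1}\Big)dx,\qquad
u_i(x)=\nu([0,x+i-1])+\frac{mi}{d+1} .
\end{equation}
Inside these intervals, $u_i$ jumps only at design points of layer $i$. Conversely, every step function $u$ arises with $m=0$ from a measure $\nu$ carried by its jump points and $\mathcal S$. Up to a bounded number of points, the design problem is therefore to minimize $\int|\mathbf Z-u|^2$ subject to $N(u)\le N$.

\medskip\noindent{\bf II. The local value.}
For prices $q\in(0,\infty)^d$ and any $\z\in\R^d$ put
\[
m_T(\z,q)=\inf_u\Big\{\int_0^T|t\z-u|^2dt+\sum_iq_iN_i(u)\Big\}.
\]
Cutting and joining paths gives $0\le m_{T+T'}-m_T-m_{T'}\le\sum q_i$. Hence $\Lambda(\z,q)=\lim m_T/T$ exists, and
\begin{equation}\label{mT}
T\Lambda-\textstyle\sum_iq_i\le m_T\le T\Lambda .
\end{equation}
A perturbation of $t\z$ of supremum norm $\delta$ changes $\sqrt{m_T}$ by at most $\delta\sqrt T$. Also, $m_T$ is concave in $q$. So $m_T$ is continuous, and by \eqref{mT} so is $\Lambda$.

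Rescaling gives $\Lambda(\z,\rho q)=\Lambda(\rho\z,q)=\rho^{2/3}\Lambda(\z,q)$. For a unit vector $\z$, \eqref{mT} shows that $\Gamma\le a(N+d)$ holds for all paths if and only if $\Lambda(\z,a\mathbf1)\ge1$. Thus $\Lambda(\z,\alpha\mathbf1)=1$, and for general $\z$
\[
\Lambda(\z,\mathbf1)=(3/4)^{2/3}H(\z).
\]

\medskip\noindent{\bf III. Localization.}
Let $q$ be a positive continuous function on $[0,L]$, and let $\mathbf q(x)=(q(x+i-1))_{i=1}^d$. Define
\[
E_h(q)=\inf_u\Big\{h^{-2}\int_0^1|\mathbf Z-u|^2dx+h\sum q(x+i-1)\Big\},
\]
where the sum has one term for each jump of a coordinate $u_i$ at a point $x$.

Fix $T$, and cut the intervals of constant $d$ into windows of length $Th$. The remainders contribute $O(h)$. On the window that starts at $x_0$, we have $\mathbf Z(x_0+ht)=\mathbf Z(x_0)+h(t\z(x_0)+o(1))$, uniformly as $h\to0$. The infimum for this window is therefore $h\,[m_T(\z(x_0),\mathbf q(x_0))+o(1)]$. The sum over the windows is a lower bound for $E_h(q)$, and joining the windows costs $O(1/T)$. Letting $h\to0$ and then $T\to\infty$ yields
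\begin{equation}\label{Eh}
E_h(q)\to\int_0^1\Lambda(\z(x),\mathbf q(x))\,dx .
\end{equation}

\medskip\noindent{\bf IV. Proof of (a).}
Let $A>0$ be the limit in \eqref{Eh} for $q=1$. Then $h^{-2}\Delta_N+hN\ge A-o(1)$. The choice $h=2A/(3N)$ gives $\liminf N^2\Delta_N\ge4A^3/27$, which is the stated constant.

Now let $u_h$ attain $E_h(1)$ up to $o(1)$. Let $(a,b)$ be a limit point of $(h^{-2}\int|\mathbf Z-u_h|^2,\ hN(u_h))$. Using $u_h$ in $E_{\rho h}(1)$ gives $\rho^{-2}a+\rho b\ge A=a+b$ for all $\rho>0$. Hence $a=A/3$ and $b=2A/3$. With $h=(1+\delta)2A/(3N)$, the design obtained from $u_h$ has at most $N$ points for large $N$. Letting $\delta\to0$ gives the upper bound.

\medskip\noindent{\bf V. Proof of (b).}
Let $\z$ be regular, and write $\Lambda(q)=\Lambda(\z,q)$. Consider paths of lengths $T\to\infty$ whose cost at unit prices is $T\Lambda(\mathbf1)+o(T)$. Any limit point $n$ of $(N_i/T)_i$ satisfies
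\begin{equation}\label{super}
\Lambda(q)\le\Lambda(\mathbf1)+n^T(q-\mathbf1)\quad\text{for all }q .
\end{equation}
Taking $q=\rho\mathbf1$ shows that $\sum n_i=\frac23\Lambda(\mathbf1)>0$. After rescaling, the paths thus form an efficient sequence, and so $n=\frac23\Lambda(\mathbf1)\pi$.

As $q\to\mathbf1$, choose $T$ with $1/T=o(|q-\mathbf1|)$ and a path whose cost is within $1$ of $m_T(\z,q)$. These paths are of the kind just considered, and \eqref{mT} gives
\[
\Lambda(q)\ge\Lambda(\mathbf1)+\sum_i(q_i-1)N_i/T-(d+1)/T .
\]
Together with \eqref{super}, this shows that $\Lambda$ is differentiable at $\mathbf1$ with gradient $\frac23\Lambda(\mathbf1)\pi$. By scaling and monotonicity in $q$, the difference quotients are bounded for bounded $\z$.

Let $\xi_N$ be asymptotically optimal, let $h=2A/(3N)$, and let $w\in C[0,L]$. Then $h^{-2}\Delta(\xi_N)+hN\to A$. For small $|\eta|$, \eqref{Eh} with $q=1+\eta w$ gives
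\[
\liminf_{N\to\infty}\ \eta h\sum_{t\in\xi_N}w(t)\ \ge\ \int_0^1\big[\Lambda(\z(x),\mathbf q(x))-\Lambda(\z(x),\mathbf1)\big]dx .
\]
Divide by $|\eta|$ and let $\eta\to0$ from each side. Dominated convergence yields $N^{-1}\sum_{t\in\xi_N}w(t)\to\int wp$. \qed

\subsection{Proof of Theorem \ref{th:per}}

In the local problem we take $|\z|=1$ and write $g(t)=t\z-u(t)$. The values of $g$ just before and just after a jump are $g^-$ and $g^+$. A path is \emph{reduced} if at each jump
\begin{equation}\label{refl}
g^\pm=v\mp re,\qquad |e|=1,\quad v\perp e,\quad r>0,\quad \langle e,\z\rangle>0 .
\end{equation}

\begin{lemma}\label{lem:red}
Every path can be replaced by a reduced path without decreasing $\Gamma$ or increasing any $N_i$.
\end{lemma}

\begin{proof}
Keep the list of values and maximize $\Gamma$ over the jump times, which may coincide. Choose a maximizer with the fewest nondegenerate intervals. Dropping values from the list does not increase any $N_i$.

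At a jump from $P$ to $P'$, the derivative of $\Gamma$ with respect to the jump time is $|t\z-P'|^2-|t\z-P|^2$. This function is affine with slope $-2\langle P'-P,\z\rangle$. At the maximizer it vanishes and has nonpositive slope. A zero slope would allow us to remove an interval. Hence $|g^-|=|g^+|$ and $\langle P'-P,\z\rangle>0$, which is \eqref{refl}.
\end{proof}

Write $x=\langle g,\z\rangle$ and $\Phi(g)=x(1-|g|^2/2)+x^3/6$. Between jumps,
\[
\frac d{dt}\Phi(g)=1-\frac{|g|^2+x^2}2\ge1-|g|^2 .
\]
At a jump \eqref{refl}, with $c=\langle e,\z\rangle$,
\[
\Phi(g^-)-\Phi(g^+)=2rc\Big[1-\frac{3-c^2}6\,r^2-\frac{|v|^2-\langle v,\z\rangle^2}2\Big]\le\frac43\lambda(c).
\]
If $I$ is the set of coordinates that jump, then $c\le c_I$. A reduced path of positive gain can be shortened, without loss of gain, so that $|g|\le1$ at both ends. Since $\lambda$ is increasing, every reduced path satisfies
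\begin{equation}\label{sumI}
\Gamma(u)\le\mathrm{const}+\frac43\sum_{\text{jumps}}\lambda(c_I).
\end{equation}

For $I=\{1,\dots,d\}$ we have $\lambda(c_I)=1=|I|/d$. Hence $\alpha\le4/(3d)$, so $\chi=d$. In an efficient sequence, the reduction removes only $o(N)$ jumps. By the strict inequalities in the hypothesis, only $o(N)$ of the remaining jumps involve a proper subset $I$. This proves regularity. \qed

\subsection{Proof of Corollary \ref{cor:quad} and Proposition \ref{prop:grid}}

For $f(t)=t^2$ we have $Q\z=-2\cdot\mathbf1$ and $|\z|^2=d(d+1)(d+2)/3$. Let the maximal runs of consecutive indices in $I$ have lengths $k_j$, and let $k=|I|<d$. The projection of $\z$ onto the corresponding span has squared norm $\sum_jk_j(k_j+1)(k_j+2)/3$. Therefore
\[
c_I^2\le\frac{k(k+1)(k+2)}{d(d+1)(d+2)}\le\frac{k^2}{d^2},
\]
where the last step uses $k+2/k\le d+2/d$. Since $\lambda(c)<c$ on $(0,1)$, Theorem~\ref{th:per} applies. It gives $H=d[(d+1)(d+2)/3]^{1/3}$, and Theorem~\ref{th:main} gives the limit and the density. By \eqref{red}, a periodic design with spacings $h_j$ that contains $\mathcal S$ has loss at most $\sum_j|\z|^2h_j^3/12$. For the stated quantiles this bound attains the limit. This proves the corollary and the case $h=1/n$ of the proposition.

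Now let $h=1/(n+\frac12)$, and put $g=\mathbf Z-u$ for the optimal $u$ in \eqref{red}. The grids of adjacent layers are shifted by $h/2$. Thus $g_i$ is linear with slope $z_i$ on each of $2n+1$ cells of length $h/2$. We may assume that $\Delta(\xi)=O(h^2)$. Then $g\to0$ uniformly, so the $n$ jumps of $u_i$ add up to $z_i+o(1)$.

Consider the two cells next to a jump of $u_i$ of size $J$. The means of $g_{i+1}-g_i$ on them differ by $D=J+(z_{i+1}-z_i)h/2$. These cells therefore contribute at least $hD^2/4$ to $\int(g_{i+1}-g_i)^2$. The $n$ pairs of cells are disjoint, and the numbers $D$ add up to $(z_i+z_{i+1})/2+o(1)$. By the Cauchy--Schwarz inequality,
\[
\Delta(\xi)\ge\sum_{i=1}^{L-1}\int_0^1(g_{i+1}-g_i)^2\ge\frac{h^2}{16}\Big(\sum_{i=1}^{L-1}(z_i+z_{i+1})^2+o(1)\Big).
\]
It remains to divide by $\Delta_N\sim h^2L(L+1)(L+2)/36$. \qed

\subsection{Auxiliary results for two layers}

Let $d=2$. The angle between $e_1$ and $e_2$ is $2\pi/3$. Use orthonormal coordinates with first axis $\z$, and call the second coordinate the \emph{height}. Put
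\[
\Psi(x,y)=x(1-y^2)-\frac{x^3}3,\qquad F(y)=\frac23(1-y^2)^{3/2}.
\]
Between jumps, $\frac d{dt}\Psi(g)=1-|g|^2$.

A \emph{step of type $i$} is a jump \eqref{refl} with $e$ parallel to $e_i$. Let $\vartheta$ be the angle between $e$ and $\z$, and put $s=\tan\vartheta$. The step advances the first coordinate of $u$ by $\ell=2r\cos\vartheta$. It changes the height of $u$ from $y$ to $y'$, where $|y'-y|=s\ell$. The mean height $m=(y+y')/2$ satisfies $|m|=|v|\cos\vartheta$.

The gain of the step is $G=\Psi(g^-)-\Psi(g^+)$. Writing $\Psi=x(1-|g|^2)+\frac23x^3$, we find
\begin{align}
G&=2r\cos\vartheta\,\big[1-r^2(1-\tfrac23\cos^2\vartheta)-|v|^2\cos2\vartheta\big]\label{G1}\\
&=\ell\,[1-(1-s^2)m^2]-\tfrac1{12}(1+3s^2)\ell^3\label{G2}\\
&=\ell-\tfrac1{12}(1+s^2)^2\ell^3-\frac{1-s^2}{3s}\,|y'^3-y^3| .\label{G3}
\end{align}
For a step from $P$ to $P'$, the derivative computed in Lemma~\ref{lem:red} also gives
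\begin{equation}\label{Gmax}
G=\max_t\,\big[\Psi(t\z-P)-\Psi(t\z-P')\big].
\end{equation}

Call a value of a reduced path \emph{useful} if $|g|<1$ somewhere in its time interval. The height of a useful value lies in $(-1,1)$. A path without useful values has $\Gamma\le0$.

\begin{lemma}\label{lem:chain}
Let $y_0,\dots,y_n$ be the heights of the successive useful values of a reduced path. Each transition between them either is a single step or contains jumps of both coordinates. Call a transition of the second kind \emph{joint}, and give it the gain $F(y_{j-1})+F(y_j)$. Then $\Gamma$ is at most $F(y_0)+F(y_n)$ plus the sum of the gains of the transitions.
\end{lemma}

\begin{proof}
Suppose that only coordinate $i$ jumps between two useful values. The component of $g$ orthogonal to $e_i$ is then affine in $t$. Its norm is below $1$ at some time in each of the two intervals, and hence at all times in between. By \eqref{refl}, the parallel component vanishes somewhere in each intermediate interval. So any intermediate value would be useful. This proves the first assertion.

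Values that are not useful contribute at most $0$ to $\Gamma$. A useful value contributes $\Psi(x_{\rm out},y)-\Psi(x_{\rm in},y)$, where $x_{\rm in}$ and $x_{\rm out}$ are the first and last values of $\langle g,\z\rangle$ in its interval. Usefulness gives
\begin{equation}\label{useful}
x_{\rm in}<\sqrt{1-y^2},\qquad x_{\rm out}>-\sqrt{1-y^2}.
\end{equation}
Hence $\Psi(x_{\rm out},y)\le F(y)$ and $-\Psi(x_{\rm in},y)\le F(y)$. Apply these bounds at the joint transitions and at both ends.
\end{proof}

\begin{lemma}\label{lem:steep}
A step between useful values with $\vartheta\ge\pi/4$ satisfies
\[
G\le\hat G(\vartheta):=\frac{8\cos\vartheta\sin^3\vartheta}{3\sqrt{4\sin^2\vartheta-1}}\le\frac23 .
\]
The last inequality is strict for $\vartheta>\pi/4$.
\end{lemma}

\begin{proof}
If $|g^\pm|\le1$, insert $|v|^2\le1-r^2$ into \eqref{G1} and maximize over $r$. This gives $\hat G(\vartheta)$.

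If $\rho=|g^\pm|>1$, then \eqref{useful} gives $\langle g^-,\z\rangle>0>\langle g^+,\z\rangle$. Therefore
\[
G\le F(y)+F(y')\le F(y/\rho)+F(y'/\rho)=\Psi(g^-/\rho)-\Psi(g^+/\rho),
\]
and the first calculation applies to the right side.

Finally, with $\sigma=\sin^2\vartheta$ we have $1-\frac94\hat G^2=(2\sigma-1)^3(2\sigma+1)/(4\sigma-1)$.
\end{proof}

Now let $\varphi$ be the angle between $\z$ and $e_1$. Consider a path of length $T$ with $k$ values on a line parallel to $e_1$. The component of $g$ orthogonal to $e_1$ is affine with slope $\sin\varphi$. The parallel component has slope $\cos\varphi$ on each of the $k$ intervals. Hence
\begin{equation}\label{Gk}
\Gamma\le T-\frac{T^3}{12}\Big(\frac{\cos^2\varphi}{k^2}+\sin^2\varphi\Big)
\le\Gamma_k:=\frac43\Big(\frac{\cos^2\varphi}{k^2}+\sin^2\varphi\Big)^{-1/2}.
\end{equation}
Equality holds when $T$ is optimal, the intervals are equal, and each of these affine pieces has mean zero. Thus $\alpha\ge\Gamma_k/(k+1)$ for all $k$.

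\subsection{Proof of Theorem \ref{th:same}}

Here $0<\varphi\le\pi/3$. Before $\z$ is normalized, we have $|\z|^2\cos^2\varphi=(2z_1-z_2)^2/2$ and $|\z|^2\sin^2\varphi=3z_2^2/2$. So the formula for $H$ states that $\alpha$ equals
\[
\alpha_0:=\max_k\frac{\Gamma_k}{k+1}\ \ge\ \frac23 .
\]
The expression minimized in the theorem is convex in $k$, and $k$ ties with $k+1$ exactly when $z_1/z_2=\tau_k$.

Cut the sequence of useful values of a reduced path into \emph{blocks} at the joint transitions. For a block with $k$ values, let $B$ be the sum of the gains of its steps and of the values of $F$ at its two ends. By Lemma~\ref{lem:chain},
\begin{equation}\label{blocks}
\Gamma\le\sum B,\qquad \sum(k+1)\le N+2 .
\end{equation}
By \eqref{useful}, $B$ is the gain of an actual path, obtained by adjusting the first and last time of the block. It suffices to prove $B\le\alpha_0(k+1)$.

Orient the heights so that steps of type 1 rise, with slope $s=\tan\varphi$. For $\varphi<\pi/6$, steps of type 2 rise more steeply, at the angle $\pi/3+\varphi$. For $\varphi=\pi/6$ they do not occur. For $\varphi>\pi/6$ they fall at the angle $2\pi/3-\varphi$.

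\medskip\noindent{\bf I. All steps of the block rise.}
Let $(X_j,y_j)$ be the values of the block. Join them by a polygon and extend it at both ends with slope $s$. The polygon crosses height zero at some $X^*$, and $|y_j|\ge s|X_j-X^*|$. Replace $y_j$ by $\tilde y_j=s(X_j-X^*)$ and keep the jump times. This does not increase $|g|$, and the new values lie on a line parallel to $e_1$. By \eqref{Gk}, $B\le\Gamma_k$.

For fixed $k$, such blocks with a step of type 2 have $B$ bounded away from $\Gamma_k$. To see this, suppose that $B\to\Gamma_k$. The new paths then approach the case of equality in \eqref{Gk}, so their interval lengths and advances are bounded below. At one end of a step of type 2, the quantity $y_j^2-\tilde y_j^2\ge(y_j-\tilde y_j)^2$ is therefore bounded below. The replacement then increases the gain by a fixed amount, which contradicts \eqref{Gk}.

\medskip\noindent{\bf II. The block has $j\ge1$ falling steps.}
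Now $\varphi>\pi/6$. We show that
\begin{equation}\label{def}
B-\tfrac23(k+1)\le\sum_{\text{steps}}(G-\tfrac23)\le-\delta j
\end{equation}
for some $\delta=\delta(\varphi)>0$. The first inequality holds because $F\le2/3$. For $\varphi\ge\pi/4$, the second follows from Lemma~\ref{lem:steep}.

Let $\pi/6<\varphi<\pi/4$, and consider a run of $n$ rising steps with total advance $D$. We use \eqref{G3}, the bound $y'^3-y^3\ge(y'-y)^3/4$ for $y'\ge y$, and the inequality of arithmetic and geometric means:
\begin{align*}
\sum(G-\tfrac23)&\le D-\frac{(1+s^2)^2D^3}{12n^2}-\frac{2n}3-\frac{s^2(1-s^2)D^3}{12}\\
&\le\Big[1-\Big(\frac{1+s^2}2\Big)^{2/3}\Big]D-\frac{s^2(1-s^2)D^3}{12} .
\end{align*}
The bracket is convex in $s^2$. Checking the endpoints of $[1/3,1]$ shows that it is at most $0.356(1-s^2)$. Maximizing over $D$, we find that the run contributes at most $0.57\cot2\varphi$.

There are at most $j+1\le2j$ maximal runs of rising steps. Each falling step has
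\[
G\le\hat G(2\pi/3-\varphi)\le\tfrac8{3\sqrt3}\cos(2\pi/3-\varphi)\le1.54\sin(\varphi-\pi/6).
\]
The function $1.14\cot2\varphi+1.54\sin(\varphi-\pi/6)$ is decreasing, and its value at $\pi/6$ is less than $0.66$. This proves \eqref{def}, and hence $\alpha=\alpha_0$.

\medskip\noindent{\bf III. Regularity.}
Suppose that $\Gamma_k/(k+1)$ has the unique maximizer $k^*$. Heights lie in $(-1,1)$, so \eqref{G3} bounds the gain of any run by a constant. In case II we thus have $B\le Mj$ for a constant $M$, and \eqref{def} gives $(1+\delta/M)B\le\frac23(k+1)$. The sequence $\Gamma_k$ is bounded.

Consequently there is a $\delta'>0$ such that $B\le(\alpha_0-\delta')(k+1)$ for all blocks, except those with $k^*$ values and steps of type 1 only. By \eqref{blocks}, the paths of an efficient sequence have, after reduction, $N/(k^*+1)+o(N)$ blocks of this kind. Each such block, together with the joint transition after it, contains at least $k^*$ jumps of the first coordinate and one of the second. Hence $N_1/N_2\to k^*$. \qed

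\subsection{Proof of Theorem \ref{th:opp}}

Let $z_1>0>z_2$. Then $\z$ lies between $e_1$ and $-e_2$, which enclose the angle $\pi/3$. Steps of type 1 rise at the angle $\varphi_1$, and steps of type 2 fall at the angle $\varphi_2$. By \eqref{G3}, the gain of a step is given by \eqref{G}. Put $\gamma=1/s_1+1/s_2$, and note that $s_1s_2<1$.

\medskip\noindent{\bf I. Chains and potentials.}
A \emph{chain} is any sequence of heights in $[-1,1]$ in which each transition $y\to y'$ is declared to be one of the following:
\begin{itemize}
\item a step, with gain $G(y,y')$ and price $1$;
\item a joint transition, with gain $F(y)+F(y')$ and price $2$.
\end{itemize}
Let $a$ be the supremum of total gain divided by total price over all closed chains. Closing the chain of Lemma~\ref{lem:chain} by a joint transition shows that $\alpha\le a$.

The \emph{excess} of a chain is its gain minus $a$ times its price. Let $\psi_0(y)$ be the supremum of the excess over finite chains that end at $y$, including the chain without transitions. Closing such a chain shows that $0\le\psi_0\le2a$. The function $\psi_0$ is Lipschitz, locally uniformly in $\varphi$, because $F$ and $G$ are.

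The reflection $(y\to y')\mapsto(-y'\to-y)$ preserves types and gains. Hence $\psi(y)=(\psi_0(y)-\psi_0(-y))/2$ satisfies
\begin{equation}\label{pot}
\text{excess of }(y\to y')\ \le\ \psi(y')-\psi(y)
\end{equation}
for every transition. We call any odd Lipschitz function with this property a \emph{potential}, and we fix one. A transition is \emph{tight} if equality holds in \eqref{pot}, and a chain is tight if all its transitions are. A finite tight chain has the largest excess among all chains with the same ends. Applying \eqref{pot} to the joint transition $-y\to y$ gives
\begin{equation}\label{box}
\psi(y)\ge F(y)-a .
\end{equation}

\medskip\noindent{\bf II. A tight chain has at most one joint transition.}
By symmetry we may assume in this part that $\varphi_1\le\pi/6$. We need two facts.

\smallskip
\emph{Fact 1. We have $a>2/3$, and every falling step has $G\le a$.}

Consider the closed chain of steps $-y\to y\to-y$. By \eqref{G2}, its gain is $2\gamma y-\frac23(s_1^{-3}+s_2^{-3}+3\gamma)y^3$. Maximizing over $y$ and using $(s_1s_2)^{-1}-1=\gamma/\sqrt3$, we get
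\begin{equation}\label{alt}
a\ge\tfrac23(1-2\sin\varphi_1\sin\varphi_2)^{-1/2}>\tfrac23 .
\end{equation}

Write $\varphi_2=\pi/6+\delta$ and $s=s_2$. The bound in \eqref{alt} equals $\frac43(2+8\sin^2\delta)^{-1/2}$. If $s\le1$, then \eqref{G2} gives $G\le\frac43(1+3s^2)^{-1/2}$. This is at most $a$, since $3s^2\ge(1+2\delta)^2\ge1+8\sin^2\delta$ for $0\le\delta\le\pi/12$.

If $1<s<\sqrt3$, put $D=|y'-y|$. Then $Dm^2\le D(1-D/2)^2\le8/27$, and \eqref{G2} gives
\[
G\le\frac4{3\sqrt3\,s}+\frac8{27}\Big(s-\frac1s\Big)<0.8 .
\]
In this case $\varphi_1<\pi/12$, so that $a\ge\Gamma_2/3=\frac89(1+3\sin^2\varphi_1)^{-1/2}>0.8$.

\smallskip
\emph{Fact 2. Equality in \eqref{box} implies $y>\sin\varphi_1$.}

For $y\le\sin\varphi_1$, it suffices to find a chain from $-y$ to $y$ with excess greater than $2F(y)-2a$.

Suppose first that $-\sin\varphi_2\le y\le\sin\varphi_1$. Then the unit vector $P=(\sqrt{1-y^2},y)$ can be written as $v_1+v_2$, where $v_1$ and $v_2$ are nonnegative multiples of $e_1$ and $-e_2$. If one of them vanishes, then the single step from $-P$ to $P$ has gain $2F(y)$ and price $1$. Otherwise $|v_1-v_2|<1$, because $\langle v_1,v_2\rangle>0$. The two steps $-P\to v_1-v_2\to P$ then gain more than $2F(y)$. Indeed, using $t=0$ in \eqref{Gmax} for both steps gives the sum $2F(y)$, and $t=0$ is not the maximizer.

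Suppose now that $y<-\sin\varphi_2$, and use the falling steps $|y|\to0\to y$. Since $s_2^2\ge1/3$, each of them has gain
\[
\frac{|y|}{s_2}\Big(1-\frac{1+6s_2^2-3s_2^4}{12s_2^2}\,y^2\Big)\ge\cos\varphi_2\,\big(1-\tfrac23y^2\big)>F(y).
\]
This proves Fact 2.

\smallskip
Assume that $y_0,\dots,y_n$ are the heights between two successive joint transitions of a tight chain. Tightness and \eqref{box} give $\psi(y_0)=F(y_0)-a$ and $\psi(y_n)=a-F(y_n)$. The steps from $y_0$ to $y_n$ thus have total excess $2a-F(y_0)-F(y_n)>0$.

Let the first step with $G>a$ start at $y_j$. By Fact 1 it rises, say by $D$. The earlier steps have nonpositive excess, so $\psi(y_j)\le\psi(y_0)$. By \eqref{box} and Fact 2, it follows that $|y_j|\ge y_0>\sin\varphi_1$.

Put $D'=\min(D,2y_0)$. We claim that the step $y_0-D'\to y_0$ also has $G>a$.
\begin{itemize}
\item If $D'=D$, its mean height satisfies $0\le y_0-D/2\le|y_j+D/2|$. The claim follows because \eqref{G2} decreases in $|m|$ when $s<1$.
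\item If $D'<D$, its mean height is zero. Its advance $2y_0/s_1$ is less than $D/s_1$ and exceeds $2\cos\varphi_1>2(1+3s_1^2)^{-1/2}$. In this range, \eqref{G2} with $m=0$ decreases in $\ell$.
\end{itemize}
Hence
\[
\psi(y_0)>\psi(y_0-D')\ge F(y_0-D')-a\ge F(y_0)-a=\psi(y_0),
\]
which is a contradiction.

\medskip\noindent{\bf III. Limits of nearly optimal chains.}
Let $\mathcal A$ be the set of bi-infinite tight chains without joint transitions. It is compact and invariant under the shift and the reflection. Since $G(y,y)=0<a$, tight steps have lengths $|y'-y|$ bounded away from zero.

Take closed chains whose ratio of gain to price tends to $a$. Regard them as periodic sequences with a uniformly distributed origin. Every weak limit of their laws is shift invariant, and under it the mean slack in \eqref{pot} is zero. So the limit is carried by tight chains. By part II, the events that transition number $j$ is joint are disjoint. They have equal probabilities, which must therefore be zero. Hence every such limit is carried by $\mathcal A$. In particular, $\mathcal A\ne\emptyset$.

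\medskip\noindent{\bf IV. The order of the steps.}
A step of type $i$ that crosses the height interval $J$ has gain $\int_Jw_i-k_i|J|^3$, where
\[
w_i(y)=\frac{1-(1-s_i^2)y^2}{s_i},\qquad k_i=\frac1{12\cos\varphi_i\sin^3\varphi_i} .
\]
Put $w(y)=w_1(y)+w_2(y)=\gamma-\kappa y^2$, where $\kappa=\gamma(1-s_1s_2)>0$.

Let $y\to b\to y'$ be a peak of a chain in $\mathcal A$, with rise $D=b-y$ and fall $D'=b-y'$. If $y+y'>0$, the two steps can be taken in the opposite order within $[-1,1]$. This would increase the gain by $\kappa DD'(y+y')$. Hence
\begin{equation}\label{swap}
y+y'\le0,\qquad\text{that is,}\qquad 2b\le D+D' .
\end{equation}

The derivative of the gain with respect to $b$ is $w(b)-3k_1D^2-3k_2D'^2$. If $b=1$, then \eqref{swap} and the Cauchy--Schwarz inequality give
\[
3k_1D^2+3k_2D'^2\ge\Big(\sum_i\cos\varphi_i\sin^3\varphi_i\Big)^{-1}>2>s_1+s_2=w(1).
\]
Lowering $b$ would then increase the gain. So $b<1$, and
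\begin{equation}\label{foc}
w(b)=3k_1D^2+3k_2D'^2 .
\end{equation}
By reflection, \eqref{foc} also holds at valleys. Varying the middle point in the same way shows that consecutive steps of one type have equal lengths.

Let $U$ and $V$ be the compact sets of starting points of the rises and the falls that occur in $\mathcal A$. By reflection, the sets of their end points are $-U$ and $-V$. Two chains of $\mathcal A$ can be spliced at any common height. The relations just proved then show that each height has at most one successor and one predecessor of each type.

Two tight steps of the same type cannot be strictly nested. Exchanging their end points would preserve the integrals of $w_i$ and reduce the sum of the cubed lengths, contrary to \eqref{pot}. So, for each type, the end point is a strictly increasing function of the starting point.

Apply this to the highest peak $y\to b\to y'$ that occurs in $\mathcal A$. We obtain $y=\max U$ and $y'=\max(-V)$, so \eqref{swap} gives $\max U\le\min V$. Suppose that equality holds. Then $y=-y'$ starts both a rise of length $D$ and a fall of length $D'$. A step that enters $y$ is therefore a rise of length $D$ or a fall of length $D'$. In both cases \eqref{foc} gives $w(y)=w(b)$. Thus $y=-b$ and $y'=b$, which is impossible. We conclude that
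\begin{equation}\label{thr}
\max U<\min V .
\end{equation}

The successor map $\sigma$ is therefore a homeomorphism of $W=U\cup V$. It increases on $U$ and on $V$, and $\sigma(V)=-V$ lies below $\sigma(U)=-U$. Define a map $\tilde\sigma$ on $W+3\Z$ by
\[
\tilde\sigma=\sigma\ \text{ on }U,\qquad \tilde\sigma=\sigma+3\ \text{ on }V,\qquad \tilde\sigma(y+3)=\tilde\sigma(y)+3 .
\]
This map is an increasing homeomorphism. For $y\in W$ we have $\tilde\sigma^n(y)=\sigma^n(y)+3\nu_n(y)$, where $\nu_n(y)$ is the number of falls among the first $n$ steps from $y$. If $y<y'$ are points of $W$, then $y<y'<y+3$, and so
\begin{equation}\label{bal}
\nu_n(y)\le\nu_n(y')\le\nu_n(y)+1 .
\end{equation}

Thus the chains of $\mathcal A$ are balanced. The sequence $\min\nu_n$ is superadditive and $\max\nu_n$ is subadditive. Hence there is a number $\omega$ such that
\begin{equation}\label{omega}
\min\nu_n\le n\omega\le\max\nu_n\quad\text{for all }n .
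\end{equation}
Runs of steps of one type have bounded length, so $0<\omega<1$.

\medskip\noindent{\bf V. Proof of (a) and of regularity.}
Take a chain in $\mathcal A$, and place points in the plane with these heights and the corresponding advances. Let each jump take place at the maximizing time in \eqref{Gmax}. For a step from a point with first coordinate $X$, this time is $X+\ell/2+sm$ for a rise and $X+\ell/2-sm$ for a fall.

We must check that these times increase. Inside a run, consecutive times differ by $\ell(1+s^2)>0$. At a peak, \eqref{swap} shows that they differ by
\[
\frac D2\Big(\frac1{s_1}+s_1\Big)+\frac{D'}2\Big(\frac1{s_2}+s_2\Big)-b(s_1+s_2)
\ \ge\ \frac D2\Big(\frac1{s_1}-s_2\Big)+\frac{D'}2\Big(\frac1{s_2}-s_1\Big)>0 .
\]
Valleys are symmetric. We obtain paths with $n$ jumps and gain $na+O(1)$, so $\alpha=a$. A segment of the chain can also be closed by one step at a bounded cost. This proves (a).

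For an efficient sequence of paths, the closed chains obtained from Lemmas~\ref{lem:red} and~\ref{lem:chain} have price $N+o(N)$, and their ratio of gain to price tends to $a$. By part III, \eqref{bal} and \eqref{omega}, they contain $\omega N+o(N)$ falls and $(1-\omega)N+o(N)$ rises. So $\z$ is regular with $\pi_2=\omega$. In particular, $\omega=\omega(\varphi)$ does not depend on the choice of the potential.

\medskip\noindent{\bf VI. Continuity.}
The number $a$ is continuous in $\varphi$, because $G$ depends continuously on $\varphi$ in the supremum norm. Let $\varphi^{(k)}\to\varphi$. Along a subsequence, the potentials constructed in part I converge uniformly to a potential for $\varphi$. Limits of chains from the corresponding sets $\mathcal A$ lie in the set $\mathcal A$ of the limit potential, and the types of their steps converge. By \eqref{bal} and \eqref{omega}, $\limsup_k|\omega(\varphi^{(k)})-\omega(\varphi)|\le2/n$ for every $n$. Hence $\omega$ and $R=(1-\omega)/\omega$ are continuous.

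\medskip\noindent{\bf VII. Proof of (c).}
Let $\omega(\varphi)=i/j$ in lowest terms, and fix a potential. The orbits of the increasing map $\tilde\sigma^j-3i$ are monotone. They are bounded by \eqref{bal} and \eqref{omega}. So every chain of $\mathcal A$ approaches a $j$-periodic chain in each direction of time.

The $j$-periodic chain is unique up to a shift. Indeed, such a chain visits $j$ distinct heights, and $\sigma$ shifts their ranks cyclically by $i$. Two such chains, started at their lowest points, therefore have the same sequence of types. If they differ, then one stays strictly above the other.

Summing \eqref{foc} over a period shows that the sum of the squared heights of the peaks equals that of the valleys. Peaks lie in $V\cap(-U)$ and are positive by \eqref{thr}. Valleys are negative by reflection. Passing from the lower chain to the upper one would thus increase the first sum and decrease the second. This is impossible.

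Now suppose that $\varphi$ is a limit both of angles with $\omega>i/j$ and of angles with $\omega<i/j$. As in part VI, we obtain two potentials $\psi^+$ and $\psi^-$ for $\varphi$, with the following properties:
\begin{itemize}
\item $\mathcal A(\psi^+)$ contains a chain $y^+$ with at least $i+1$ falls among some $j$ consecutive steps;
\item $\mathcal A(\psi^-)$ contains a chain with at most $i-1$ falls among some $j$ consecutive steps.
\end{itemize}
By \eqref{pot}, the function $\psi^--\psi^+$ does not decrease along any chain of $\mathcal A(\psi^+)$. It is therefore constant on the periodic chain. Since $y^+$ approaches that chain in both directions, the function is constant along $y^+$ as well. Hence $y^+\in\mathcal A(\psi^-)$, which contradicts \eqref{bal}.

The sets $\{\omega>i/j\}$ and $\{\omega<i/j\}$ thus have disjoint closures in $(0,\pi/3)$. An interval that meets both sets is connected, so it cannot be covered by these closures. It therefore contains an open interval on which $\omega=i/j$. This proves (c).

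\medskip\noindent{\bf VIII. The remaining assertions.}
Exchanging the coordinates gives $R(\pi/3-\varphi)=1/R(\varphi)$. Together with part VII, this implies that $R=1$ near $\pi/6$. There the unique $2$-periodic chain is invariant under the reflection, so the first inequality in \eqref{alt} is an equality.

Finally, \eqref{sumI} and \eqref{Gk} give
\[
\frac{\Gamma_k}{k+1}\le\alpha\le\frac43(\pi_1+\pi_2\cos\varphi_2)\quad\text{for all }k .
\]
As $\varphi\to0$, the left side tends to $\frac43k/(k+1)$, and $\cos\varphi_2\to1/2$. Hence $\pi_2\to0$, which completes the proof of (b). For $z_2=0$, the same inequalities hold for every limit point of the proportions along an efficient sequence. They give $\chi=1$ and $\pi=(1,0)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aubry, S. and Le Daeron, P. Y. (1983). The discrete Frenkel--Kontorova model and its extensions I. \emph{Physica D} 8, 381--422.

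Benhenni, K. and Cambanis, S. (1992). Sampling designs for estimating integrals of stochastic processes. \emph{Ann. Statist.} 20, 161--194.

Bousch, T. (2000). Le poisson n'a pas d'ar\^etes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 489--508.

Dance, C. R. and Silander, T. (2019). Optimal policies for observing time series and related restless bandit problems. \emph{J. Mach. Learn. Res.} 20. arXiv:1703.10010.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. \emph{Ann. Statist.} 41, 143--176.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Best linear unbiased estimators in continuous time regression models. arXiv:1611.09804.

Hajek, B. (1985). Extremal splittings of point processes. \emph{Math. Oper. Res.} 10, 543--556.

M\"uller, W. G. and P\'azman, A. (2003). Measures for designs in experiments with correlated errors. \emph{Biometrika} 90, 423--434.

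N\"ather, W. (1985). \emph{Effective Observation of Random Fields}. Teubner, Leipzig.

Ritter, K. (1996). Asymptotic optimality of regular sequence designs. \emph{Ann. Statist.} 24, 2081--2096.

Ritter, K. (2000). \emph{Average-Case Analysis of Numerical Problems}. Springer, Berlin.

Roundy, R. (1985). 98\%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. \emph{Management Sci.} 31, 1416--1430.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.

Sacks, J. and Ylvisaker, D. (1970). Designs for regression problems with correlated errors III. \emph{Ann. Math. Statist.} 41, 2057--2074.

Skubachevskii, A. L. (1997). \emph{Elliptic Functional Differential Equations and Applications}. Birkh\"auser, Basel.

Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer, New York.

Sulem, A. (1986). Explicit solution of a two-dimensional deterministic inventory problem. \emph{Math. Oper. Res.} 11, 134--146.

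\endgroup
\end{document}
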